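# A maximum principle for the Roesser model with Caputo derivatives and terminal constraints along both edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Lagrange problem for a nonlinear continuous Roesser system of orders $\alpha,\beta\in(0,1]$ on $[0,a]\times[0,b]$. Each component of the state must reach a closed target at almost every point of its terminal edge. Controls are essentially bounded and take values in an arbitrary subset of a Euclidean space. The data are continuously differentiable in the state, with locally bounded derivatives and an equicontinuity condition in the constrained directions. We prove a Pontryagin maximum principle with nontrivial multipliers, provided that the one-dimensional systems on the rows and on the columns satisfy a uniform linearized controllability condition. The adjoint state is a function bounded by $C(a-x)^{\alpha-1}(b-y)^{\beta-1}$. For free edges the equicontinuity and controllability conditions are void, and Kamocki's maximum principle extends to unbounded control sets and locally Lipschitz dynamics. Examples show that the exponents are attained, that uniformity cannot be weakened to an $L^q$ condition with $q<\infty$, and that the analogous theorem in three variables is false.

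**Key words:** Roesser system, Caputo derivative, maximum principle, terminal constraints, Ekeland's principle

## 1. Introduction

This paper concerns the problem

$$\text{minimize}\quad J(z,u)=\int_P f^0(x,y,z^1,z^2,u)\,dx\,dy \tag{1}$$

for the system

$${}^C\!D^\alpha_{x+}z^1=f^1(x,y,z^1,z^2,u),\qquad {}^C\!D^\beta_{y+}z^2=f^2(x,y,z^1,z^2,u),\qquad u(x,y)\in M \tag{2}$$

on $P=[0,a]\times[0,b]$, with the initial data

$$z^1(0,y)=\delta(y),\qquad z^2(x,0)=\gamma(x) \tag{3}$$

and the terminal constraints

$$z^1(a,y)\in K_1(y)\ \text{ for a.e. } y,\qquad z^2(x,b)\in K_2(x)\ \text{ for a.e. } x. \tag{4}$$

Here $\alpha,\beta\in(0,1]$, $z^i\in\mathbb R^{n_i}$, the functions $\delta,\gamma$ are essentially bounded, and $M\subset\mathbb R^\ell$ is any nonempty set. The $i$-th edge is called *free* if $K_i\equiv\mathbb R^{n_i}$. Singleton targets give the two-dimensional version of the fixed endpoint problem.

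For $\alpha=\beta=1$, system (2) is the continuous form of Roesser's model [14], for which Idczak [6] obtained a maximum principle under convexity-type assumptions. Kamocki [7] treated $\alpha,\beta<1$ without convexity. His theorem requires free edges, a bounded set $M$ and a global Lipschitz condition. Yusubov and Mahmudov [16] gave a maximum principle for a fractional Roesser problem whose cost is a Riemann–Liouville integral. For Caputo equations in one variable, terminal constraints were handled by Bergounioux and Bourdin [2]. There the constraints are finite-dimensional.

The constraints (4) are infinite-dimensional, and the main difficulty is to obtain multipliers that do not all vanish. The general theory ensures this by a finite codimension condition on the set of terminal variations [9, 11]. For bounded data that set is bounded in $L^\infty$, so the condition fails in every $L^q$ with $q<\infty$. In $L^\infty$ itself the multipliers are a priori only finitely additive, and the terminal values do not depend continuously on the control in Ekeland's metric. Related questions were studied by Brokate [3], who proved a differential form of the principle for semilinear hyperbolic systems, and by Osmolovskii and Veliov [12], for age-structured systems with mixed constraints. Korman, McCann and Seis [8] found integrable multipliers for a linear problem with prescribed row and column integrals.

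Our aim is a maximum principle for (1)–(4). Apart from the smoothness assumptions (A) and (K) of Section 3, Theorem 1 needs only a one-dimensional hypothesis. With $z^2$ frozen, the linearized equation for $z^1$ must be controllable relative to $K_1(y)$, uniformly in $y$, and likewise for $z^2$. No joint controllability of the two edges is assumed. The multipliers are functions, and the multiplier of the cost is positive if at least one edge is free. For global minimizers we also obtain a minimum condition along whole rows and columns. The theorem contains that of [7]. To our knowledge it is new also for $\alpha=\beta=1$.

The proof uses Ekeland's principle [5] and diffuse variations, as in [9, 10]. Varying the control along whole characteristics is the idea of the variational maximum principle for classical hyperbolic systems, developed by Srochko, Arguchintsev and others [1, 15]. Our penalty is built on Amemiya's formula for the Orlicz norm, and its quadratic term is in the spirit of Clarke's arguments [4]. Two observations make these tools work for (4). First, the coupling between row multipliers and column multipliers is compact. Second, if the approximate multipliers were small in $L^p$, variations of whole rows would force almost every row of an approximate minimizer to be uniformly close to a controllable one. This rules out concentration.

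Section 2 fixes the notation. Section 3 contains the maximum principle and Section 4 the examples. A Gronwall lemma and the properties of the adjoint system are proved in the Appendix.

## 2. Preliminaries

Put $\kappa_\alpha(t)=t^{\alpha-1}/\Gamma(\alpha)$ for $t>0$. We write the partial Riemann–Liouville integrals in $x$ as

$$(Xg)(x,y)=\int_0^x\kappa_\alpha(x-s)g(s,y)\,ds,\qquad (X^*g)(x,y)=\int_x^a\kappa_\alpha(s-x)g(s,y)\,ds .$$

The operators $Y,Y^*$ are the corresponding integrals of order $\beta$ in $y$. Operators acting in different variables commute. The weights

$$\omega_1(x)=\kappa_\alpha(a-x),\qquad \omega_2(y)=\kappa_\beta(b-y),\qquad \omega=\omega_1\omega_2$$

are integrable and bounded away from zero. For functions of one variable we put

$$\langle g\rangle_1=\int_0^b g\,\omega_2\,dy,\qquad \langle g\rangle_2=\int_0^a g\,\omega_1\,dx .$$

Fix a finite $p>\max\{1/\alpha,1/\beta\}$. If $g\in L^p(P)$, then $Xg(\cdot,y)$ is continuous for a.e. $y$, and $(Xg)(a,y)=\int_0^a\omega_1g\,dx$. We always use this representative. An inequality between such functions that holds a.e. therefore holds for a.e. $y$ and all $x$, including $x=a$.

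A *row* is a segment $[0,a]\times\{y\}$, and a *column* is a segment $\{x\}\times[0,b]$. Each definition and estimate for rows has a mirror image for columns, which we usually do not write out. We write $z=(z^1,z^2)$ and $f=(f^1,f^2)$, and omit the arguments $(x,y)$. The letter $C$ denotes constants that may change from line to line.

Let $\mathcal U_M$ be the set of essentially bounded measurable functions $P\to M$. For $u,v\in\mathcal U_M$ and $E=\{u\ne v\}$ define

$$d_1(u,v)(y)=\int_0^a\omega_11_E\,dx,\qquad d_2(u,v)(x)=\int_0^b\omega_21_E\,dy,\qquad d(u,v)=\int_P\omega1_E .$$

Hölder's inequality gives

$$X1_E\le C\,d_1(u,v)^{1/p},\qquad XY1_E\le C\,d(u,v)^{1/p}. \tag{5}$$

Let $K\subset\mathbb R^n$ be closed. A *proximal normal* to $K$ at $c$ is a nonnegative multiple of $e-c$, where $c$ is a point of $K$ nearest to $e$. Clarke's normal cone $N(c;K)$ is the closed convex hull of all limits of proximal normals at points tending to $c$.

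We use two standard results.

* If a multifunction with nonempty closed values and a point both depend measurably on a parameter, then a nearest point can be selected measurably [13, Chapter 14].
* If $F\ge0$ is continuous on a complete metric space and $F(u_*)\le\varepsilon^2$, then there is $\bar u$ with $d(\bar u,u_*)\le\varepsilon$ and $F(\bar u)\le F(u)+\varepsilon d(u,\bar u)$ for all $u$ [5].

## 3. Maximum principle

We make the following assumptions.

**(A)** The functions $f^0,f^1,f^2$ are measurable in $(x,y)$, continuous in $u\in M$ and continuously differentiable in $z$. For every $r>0$ there is $L_r$ such that $|f_z|\le L_r$ and $|f^0_z|\le L_r\omega$ whenever $|z|\le r$, $u\in M$ and $|u|\le r$.

**(K)** The multifunctions $K_1,K_2$ are measurable and have nonempty closed values. If the $i$-th edge is not free, then for every $r$ the functions $f^i_{z^i}(x,y,\cdot,u)$, where $(x,y)\in P$, $u\in M$ and $|u|\le r$, are equicontinuous on $\{|z|\le r\}$.

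A *process* is a pair $(z,u)$ with $z\in L^\infty(P)$, $u\in\mathcal U_M$, $f(z,u)\in L^p(P)$ and $f^0(z,u)\in L^1(P)$ that satisfies the integral form of (2)–(3):

$$z^1=\delta+Xf^1(z,u),\qquad z^2=\gamma+Yf^2(z,u).$$

It is *admissible* if (4) holds. An admissible process $(z_*,u_*)$ is a *strong local minimizer* if, for some $\varsigma>0$, it minimizes $J$ among the admissible processes with $\|z-z_*\|_\infty\le\varsigma$.

Fix an admissible process $(z_*,u_*)$. Let $\mathcal U_r$ be the set of $v\in\mathcal U_M$ such that, a.e.,

$$|v|\le r,\qquad |f(z_*,v)-f(z_*,u_*)|\le r,\qquad |f^0(z_*,v)-f^0(z_*,u_*)|\le r\omega .$$

Put $\mathcal V=\bigcup_r\mathcal U_r$. If $f^0$ and $f$ are bounded on bounded sets, then $\mathcal V=\mathcal U_M$. Each $\mathcal U_r$ is closed under patching controls on measurable sets. It is complete in the metric $d$, because a sequence with summable consecutive distances is eventually constant at almost every point.

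For bounded $\bar z$ and $\bar u,v\in\mathcal V$, the *row response* to $v$ along $(\bar z,\bar u)$ is the bounded solution of

$$\xi=X\big[f^1_{z^1}(\bar z,\bar u)\,\xi+f^1(\bar z,v)-f^1(\bar z,\bar u)\big]. \tag{6}$$

It exists and is unique by Lemma 1 of the Appendix.

**Definition 1.** A *row pair* $(w,v)$ consists of $w\in L^\infty(P)$ and $v\in\mathcal V$ such that

$$w=\delta+Xf^1(w,z^2_*,v),\qquad w(a,y)\in K_1(y)\ \text{ for a.e. } y .$$

A vector $\mu$ is *$\theta$-normal for $w$ at $y$* if $-\mu\in N(c;K_1(y))$ for some $c\in K_1(y)$ with $|c-w(a,y)|\le\theta$.

The pair is *regular* if there are $\theta>0$ and finitely many *test controls* $v_j\in\mathcal V$ whose row responses $\xi_j$ along $((w,z^2_*),v)$ satisfy, for a.e. $y$,

$$\max_j\ \mu\cdot\xi_j(a,y)\ge\theta|\mu|\quad\text{for every }\mu\text{ that is }\theta\text{-normal for }w\text{ at }y. \tag{7}$$

Column pairs and their regularity are defined symmetrically.

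If the first edge is free, every row pair is regular. If $K_1(y)$ is a singleton, (7) says that the convex hull of the vectors $\xi_j(a,y)$ contains the ball of radius $\theta$ about the origin.

A *multiplier* is a triple $m=(\lambda_0,\mu,\nu)\in\mathbb R\times L^\infty(0,b;\mathbb R^{n_1})\times L^\infty(0,a;\mathbb R^{n_2})$. We use the norms

$$\|m\|=|\lambda_0|+\|\mu\|_\infty+\|\nu\|_\infty,\qquad \|m\|_p=|\lambda_0|+\|\mu\|_p+\|\nu\|_p .$$

The Hamiltonian is

$$H(z,u)=\lambda^1\cdot f^1(z,u)+\lambda^2\cdot f^2(z,u)-\lambda_0f^0(z,u).$$

The adjoint system along a process $(\bar z,\bar u)$ is

$$\lambda^1=\omega\,\mu(y)+X^*H_{z^1}(\bar z,\bar u),\qquad \lambda^2=\omega\,\nu(x)+Y^*H_{z^2}(\bar z,\bar u). \tag{8}$$

In differential form its first equation reads

$$D^\alpha_{a-,x}\lambda^1=H_{z^1},\qquad (I^{1-\alpha}_{a-,x}\lambda^1)(a,y)=\omega_2(y)\mu(y).$$

By Lemma 2 of the Appendix, (8) has a unique integrable solution. We denote the solution along $(z_*,u_*)$ by $\lambda[m]$.

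If $\varphi$ is bounded and $\zeta=X\varphi$, Fubini's theorem and (8) give, for a.e. $y$,

$$\int_0^a\lambda^1\cdot\varphi\,dx=\omega_2\,\mu\cdot\zeta(a,y)+\int_0^aH_{z^1}(\bar z,\bar u)\cdot\zeta\,dx. \tag{9}$$

Taking for $\zeta$ the response (6), we get

$$\int_0^a[H(\bar z,v)-H(\bar z,\bar u)]\,dx=\omega_2\,\mu\cdot\xi(a,y)+T(y),\qquad T=\int_0^a(\lambda^2\cdot g^2-\lambda_0g^0)\,dx, \tag{10}$$

where $g^i=f^i_{z^1}(\bar z,\bar u)\xi+f^i(\bar z,v)-f^i(\bar z,\bar u)$. Here $|g^2|\le C$ and $|g^0|\le C\omega$. Lemma 2(b) therefore gives

$$|T|\le C\Big(|\lambda_0|\,\omega_2+\int_0^a|\lambda^2|\,dx\Big)\le C\|m\|_p\,\omega_2. \tag{11}$$

We first estimate trajectories under global bounds. These bounds will later be arranged by truncation.

**Proposition 1.** *Let $u_*\in\mathcal U_r$, and suppose that for all $u\in\mathcal U_r$ and all $z$*

$$|f_z(z,u)|+|f(z,u)-f(z_*,u_*)|\le C,\qquad |f^0_z(z,u)|+|f^0(z,u)-f^0(z_*,u_*)|\le C\omega. \tag{12}$$

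*Then each $u\in\mathcal U_r$ determines a unique process $(z_u,u)$, and the states $z_u$ are uniformly bounded. Let $u,v\in\mathcal U_r$, $E=\{u\neq v\}$ and $g_i=|z^i_u-z^i_v|$.*

*(a) If $w,w',\zeta,\zeta'$ are bounded, $w=\delta+Xf^1(w,\zeta,u)$ and $w'=\delta+Xf^1(w',\zeta',v)$, then $|w-w'|\le CX(|\zeta-\zeta'|+1_E)$.*

*(b) $Xg_2+Yg_1\le CXY1_E$, and*
$$g_1\le C(X1_E+XY1_E),\qquad g_2\le C(Y1_E+XY1_E).$$

*(c) $|J(z_u,u)-J(z_v,v)|+\langle g_1(a,\cdot)\rangle_1+\langle g_2(\cdot,b)\rangle_2\le C\,d(u,v)$.*

**Proof.** By Lemma 1(b), some power of the map defining the integral equation for $z-z_*$ is a contraction of $L^\infty(P)$. This gives existence and uniqueness, and (12) gives the uniform bound.

For (a), apply Lemma 1(a) to $|w-w'|\le CX(|w-w'|+|\zeta-\zeta'|+1_E)$.

By (a), $g_1\le CX(g_2+1_E)$ and $g_2\le CY(g_1+1_E)$. Since $X^2g\le CXg$ for $g\ge0$, we obtain
$$Xg_2\le CXY(g_1+1_E)\le CY(Xg_2+X1_E).$$
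Lemma 1(a) in the variable $y$ yields $Xg_2\le CXY1_E$. With its mirror image, this proves (b).

Since $X^*\omega+Y^*\omega\le C\omega$, part (b) gives $\int_P\omega(g_1+g_2)\le Cd(u,v)$. Now (c) follows from (12) and from (a) at the edges. ∎

The next result expresses the compactness of the coupling between rows and columns. With $\lambda=\lambda[m]$, put

$$h_r(m)=\sup_{v\in\mathcal U_r}\int_P[H(z_*,v)-H(z_*,u_*)].$$

This is nonnegative when $u_*\in\mathcal U_r$. The *transversality conditions* are

$$-\mu(y)\in N(z^1_*(a,y);K_1(y)),\qquad -\nu(x)\in N(z^2_*(x,b);K_2(x))\qquad\text{a.e.} \tag{13}$$

**Proposition 2.** *Let the row pair $(z^1_*,u_*)$ and the column pair $(z^2_*,u_*)$ be regular with constant $\theta$. Let $\mathcal U_r$ contain $u_*$ and their test controls.*

*(a) Suppose that $m_k\to0$ weakly\* and $h_r(m_k)\to0$. Suppose also that, for a.e. $y$, the vector $\mu_k(y)$ is $\theta$-normal for $z_*^1$ at $y$ for all large $k$, and likewise for $\nu_k$. Then $\|m_k\|_p\to0$.*

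*(b) If $h_r(m)=0$ and (13) holds, then $\|m\|\le C\|m\|_p$ and*

$$\omega_2|\mu|\le C\Big(|\lambda_0|\,\omega_2+\int_0^a|\lambda^2|\,dx\Big). \tag{14}$$

**Proof.** (a) Let $T_{j,k}$ be the term $T$ in (10) for the test control $v_j$ and the multiplier $m_k$. By Lemma 2(c), $T_{j,k}\to0$ in $L^1(0,b)$.

On each row choose the first $j$ that maximizes $\mu_k(y)\cdot\xi_j(a,y)$, and use the control $v_j$ there. The resulting control belongs to $\mathcal U_r$. Hence

$$\big\langle\max_j\mu_k\cdot\xi_j(a,\cdot)\big\rangle_1\le h_r(m_k)+\sum_j\|T_{j,k}\|_1\to0 .$$

The functions $(\theta|\mu_k|-\max_j\mu_k\cdot\xi_j(a,\cdot))_+$ are uniformly bounded. By (7) they vanish for a.e. $y$ and all large $k$. Thus $\langle|\mu_k|\rangle_1\to0$. Since $\mu_k$ is bounded in $L^\infty$, it tends to zero in $L^p$. The same holds for $\nu_k$, and $\lambda_{0,k}\to0$.

(b) Use $v_j$ on an arbitrary measurable set of rows and $u_*$ elsewhere. This shows that the left side of (10), with $v=v_j$, is nonpositive for a.e. $y$. Then (7) and (11) give (14) and $\|\mu\|_\infty\le C\|m\|_p$. The bound for $\nu$ is symmetric. ∎

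We can now state the main result.

**Theorem 1.** *Assume (A) and (K). Let $(z_*,u_*)$ be a strong local minimizer of (1)–(4), and suppose that the row pair $(z^1_*,u_*)$ and the column pair $(z^2_*,u_*)$ are regular. Then there is a multiplier $m=(\lambda_0,\mu,\nu)\ne0$ with $\lambda_0\ge0$ such that, for $\lambda=\lambda[m]$:*

*(i) $|\lambda(x,y)|\le C(a-x)^{\alpha-1}(b-y)^{\beta-1}$ a.e.;*

*(ii) the transversality conditions (13) hold;*

*(iii) $H(z_*,u_*)=\max_{v\in M}H(z_*,v)$ a.e. on $P$.*

*If $(z_*,u_*)$ is a global minimizer, $m$ can be chosen so that in addition:*

*(iv) every regular row pair $(w,v)$ satisfies, for a.e. $y$,*

$$\int_0^a(\lambda_0f^0-\lambda^2\cdot f^2)(w,z^2_*,v)\,dx\ \ge\ \int_0^a(\lambda_0f^0-\lambda^2\cdot f^2)(z_*,u_*)\,dx, \tag{15}$$

*and every regular column pair satisfies the mirror inequality.*

*If at least one edge is free, then $\lambda_0>0$.*

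**Proof.** Let $\mathcal R$ and $\mathcal C$ be finite families of regular row pairs and regular column pairs, containing $(z^1_*,u_*)$ and $(z^2_*,u_*)$ respectively. If the minimizer is only local, let them contain nothing else. If it is global, put $\varsigma=1$. Choose a common regularity constant $\theta$. Choose $r$ so large that $\mathcal U_r$ contains the controls of these pairs and all their test controls.

Let $\mathcal M(r,\mathcal R,\mathcal C)$ be the cone of multipliers satisfying $\lambda_0\ge0$, (13), $h_r(m)=0$, and condition (iv) for the pairs in $\mathcal R$ and $\mathcal C$. Steps 1–5 show that this cone contains a nonzero element. In these steps, the constants $C$ do not depend on the parameters $\varepsilon,\eta,\tau,l,k$ introduced below.

*Step 1. Truncation.* Take $\varrho$ exceeding by 2 the $L^\infty$ norms of all the states in $\mathcal R$ and $\mathcal C$. Let $\pi_i:\mathbb R^{n_i}\to\mathbb R^{n_i}$ be smooth, compactly supported, and equal to the identity on the ball of radius $\varrho$. Replace $f^0,f^1,f^2$ by their compositions with $(\pi_1,\pi_2)$.

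This changes neither $\mathcal U_r$, nor the chosen pairs and their responses, nor $\mathcal M(r,\mathcal R,\mathcal C)$. The new functions satisfy (12). If the first edge is not free, (K) implies that for every $s>0$ there is $C_s$ such that

$$|f^1_{z^1}(z,u)-f^1_{z^1}(z',u)|\le s+C_s|z-z'|\qquad\text{for all }z,z'\text{ and }u\in\mathcal U_r. \tag{16}$$

Write $J(u)=J(z_u,u)$. If $d(u,u_*)\le\varepsilon$ and $(w,v)\in\mathcal R$, then Proposition 1 and (5) give

$$X|z^2_u-z^2_*|\le C\varepsilon^{1/p},\qquad |z^1_u-w|\le C\big(\varepsilon^{1/p}+d_1(u,v)^{1/p}\big). \tag{17}$$

Fix $\sigma>0$ so small that $2C\sigma^{1/p}\le\min\{1,\varsigma\}$ for the constants in (17) and its mirror image. From now on $0<\varepsilon\le\min\{1,\sigma\}$.

*Step 2. Penalization.* For $u\in\mathcal U_r$ define

$$D_1(u)(y)=\operatorname{dist}(z^1_u(a,y),K_1(y)),\qquad \rho_1(u)(y)=\min_{(w,v)\in\mathcal R}d_1(u,v)(y).$$

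Define $D_2(u)$ and $\rho_2(u)$ symmetrically. These functions are bounded.

Let $\Omega$ be the disjoint union of a point of mass one, two copies of $([0,b],\omega_2dy)$ and two copies of $([0,a],\omega_1dx)$. Let $g(u)\ge0$ be the function on $\Omega$ whose five pieces are

$$(J(u)-J(u_*)+\varepsilon^2)_+,\quad D_1(u),\quad(\rho_1(u)-\sigma)_+,\quad D_2(u),\quad(\rho_2(u)-\sigma)_+ .$$

For $\eta>0$ and $t\ge0$ put $\phi_\eta(t)=t-\eta\log(1+t/\eta)$, so that $\phi_\eta'(t)=t/(t+\eta)$. Define

$$G(u,\eta)=\eta+\int_\Omega\phi_\eta(g(u))+\sum_{i=1}^2\langle\rho_i(u)^2\rangle_i,\qquad F(u)=\inf_{\eta>0}G(u,\eta).$$

Then $F\ge0$ and $F(u_*)\le\varepsilon^2$. Moreover $F$ is Lipschitz in $d$. This follows from Proposition 1(c), from $0\le\phi_\eta'\le1$, and from $|\rho_i(u)-\rho_i(v)|\le d_i(u,v)$.

Let $\bar u$ be given by Ekeland's principle. Put $\bar z=z_{\bar u}$, $\bar\rho_i=\rho_i(\bar u)$ and $\bar g=g(\bar u)$. Since $\bar\rho_i\le d_i(\bar u,u_*)$, we have $\langle\bar\rho_i\rangle_i\le\varepsilon$.

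We claim that $\bar g\ne0$. Otherwise $\bar\rho_i\le\sigma$ a.e. By (17), almost every row of $\bar z^1$ then lies within $\min\{1,\varsigma\}$ of the corresponding row of a state in $\mathcal R$. The same holds for the columns of $\bar z^2$. The truncation is therefore inactive, and $(\bar z,\bar u)$ is an admissible process of the original problem with cost at most $J(u_*)-\varepsilon^2$. In the local case, also $\|\bar z-z_*\|_\infty\le\varsigma$, after decreasing $\sigma$ by a fixed factor. This contradicts optimality.

Up to an additive constant, $G(\bar u,\eta)$ equals

$$\eta\Big(1-\int_\Omega\log(1+\bar g/\eta)\Big).$$

This function of $\eta$ is continuous, tends to $0$ as $\eta\to0$, is negative for small $\eta$, and tends to $+\infty$ as $\eta\to\infty$. It therefore has a negative minimum at some $\eta>0$, which we now fix. For this $\eta$ we have $\int_\Omega\bar g/\eta>1$. Consequently

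$$\operatorname*{ess\,sup}_\Omega\ \phi_\eta'(\bar g)\ge c_0:=\frac1{1+|\Omega|}, \tag{18}$$

where $|\Omega|$ is the total mass of $\Omega$. Also,

$$0\le G(u,\eta)-G(\bar u,\eta)+\varepsilon d(u,\bar u)\qquad\text{for all }u\in\mathcal U_r. \tag{19}$$

Choose measurably a point $c(y)\in K_1(y)$ nearest to $\bar z^1(a,y)$, and put

$$\lambda_0=\phi_\eta'\big((J(\bar u)-J(u_*)+\varepsilon^2)_+\big),\qquad \mu(y)=\frac{c(y)-\bar z^1(a,y)}{D_1(\bar u)(y)+\eta}.$$

Define $\nu$ symmetrically. Then $\|m\|\le3$, $|\mu|=\phi_\eta'(D_1(\bar u))$, and $-\mu(y)$ is a proximal normal at $c(y)$. By (18),

$$\|m\|\ge c_0\qquad\text{if }\bar\rho_1,\bar\rho_2\le\sigma\text{ a.e.} \tag{20}$$

Let $\lambda$ solve (8) along $(\bar z,\bar u)$. By Lemma 2(a), $|\lambda|\le C\omega$.

*Step 3. Two approximate conditions.* We show that for every $v\in\mathcal U_r$

$$H(\bar z,v)-H(\bar z,\bar u)\le C\omega\,\big(\varepsilon+\bar\rho_1(y)+\bar\rho_2(x)\big)\quad\text{a.e.}, \tag{21}$$

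and that for every $(w,v)\in\mathcal R$

$$\omega_2\,\bar\rho_1^{\,2}\le R+C\varepsilon^{1/p}\omega_2\quad\text{for a.e. }y, \tag{22}$$

where

$$R(y)=\int_0^a\big[(\lambda_0f^0-\lambda^2\cdot f^2)(w,z^2_*,v)-(\lambda_0f^0-\lambda^2\cdot f^2)(\bar z,\bar u)\big]dx .$$

For $u\in\mathcal U_r$, let $\Delta$ denote increments from $(\bar z,\bar u)$ to $(z_u,u)$. Put

$$W=H(z_u,u)-H(\bar z,\bar u)-H_z(\bar z,\bar u)\cdot\Delta z .$$

Identity (9) with $\varphi=\Delta f^1$, together with its mirror image, gives

$$\lambda_0\Delta J-\langle\mu\cdot\Delta z^1(a,\cdot)\rangle_1-\langle\nu\cdot\Delta z^2(\cdot,b)\rangle_2=-\int_PW. \tag{23}$$

The functions $t\mapsto\phi_\eta(t_+)$ and $e\mapsto\phi_\eta(|e|)$ have $1/\eta$-Lipschitz derivatives, and $D_1(u)\le|z^1_u(a,\cdot)-c|$. Hence the cost term of $G$ increases by at most $\lambda_0\Delta J+|\Delta J|^2/\eta$, and

$$\Delta\phi_\eta(D_1)\le-\mu\cdot\Delta z^1(a,\cdot)+|\Delta z^1(a,\cdot)|^2/\eta. \tag{24}$$

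The function $\rho_i$ enters $G$ through $\chi(t)=\phi_\eta((t-\sigma)_+)+t^2$, which satisfies $0\le\chi'(t)\le(2+1/\sigma)t$. Thus

$$\Delta\chi(\rho_i)\le C\big(\bar\rho_i+d_i(u,\bar u)\big)\,d_i(u,\bar u). \tag{25}$$

For $\tau\in(0,1)$ and $l\in\mathbb N$, let $s_l(t)=1$ if the fractional part of $lt$ is less than $\tau$, and $s_l(t)=0$ otherwise. Since $\kappa_\alpha$ is nonincreasing, splitting the integral into periods gives, for every $t_0$,

$$\int_0^a\kappa_\alpha(t)s_l(t_0-t)\,dt\le\kappa_{\alpha+1}(1/l)+\tau\kappa_{\alpha+1}(a).$$

The right side is at most $C\tau$ for large $l$, and the same holds with $\beta,b$ in place of $\alpha,a$. We consider only such $l$. As $l\to\infty$, both $s_l(x+y)$ and $s_l(y)$ tend weakly\* to $\tau$. Finally, the function

$$q_\tau=\sup_{|e|\le C\tau}\big|H(\bar z+e,\bar u)-H(\bar z,\bar u)-H_z(\bar z,\bar u)\cdot e\big|$$

is at most $C\tau\omega$, and $\int_Pq_\tau=o(\tau)$ by dominated convergence. The terms $o(\tau)$ below may depend on $\varepsilon$ and $\eta$, but they are uniform in $l$.

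To prove (21), let $E=\{v\ne\bar u\}\cap\{s_l(x+y)=1\}$. Put $u=v$ on $E$ and $u=\bar u$ elsewhere. Then $X1_E,Y1_E\le C\tau$. By Proposition 1, the quantities $|\Delta J|$, $d_i(u,\bar u)$ and $|\Delta z|$, including the edge values, are at most $C\tau$. Since $H$ is $C\omega$-Lipschitz in $z$,

$$\big|W-1_E[H(\bar z,v)-H(\bar z,\bar u)]\big|\le q_\tau+C\tau\omega1_E .$$

Inserting (23)–(25) into (19), we get

$$\int_E\big[H(\bar z,v)-H(\bar z,\bar u)-C\omega(\varepsilon+\bar\rho_1+\bar\rho_2)\big]\le o(\tau).$$

Let $l\to\infty$, divide by $\tau$, and let $\tau\to0$. The integral of the bracket over $\{v\ne\bar u\}$ is then nonpositive. We may replace $v$ by $\bar u$ outside any measurable set, so (21) follows.

To prove (22), take a measurable $S\subset[0,b]$ and put $S_l=S\cap\{s_l=1\}$. Let $u=v$ on the rows in $S_l$ and $u=\bar u$ on the others. Then $Y1_{S_l}\le C\tau$ and $d_2(u,\bar u)\le\langle1_{S_l}\rangle_1\le C\tau$. Proposition 1 and (17) give:

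* $|\Delta J|\le C\tau$, and $|\Delta z^2|\le C\tau$ on almost every column;
* $|\Delta z^1|\le C\tau$, and hence $|W|\le q_\tau$, on the rows outside $S_l$;
* $|z^1_u-w|\le CX|z^2_u-z^2_*|\le C(\tau+\varepsilon^{1/p})$ on the rows in $S_l$.

On a row in $S_l$, identity (9) yields

$$\int_0^aW\,dx-\omega_2\,\mu\cdot\Delta z^1(a,y)=\int_0^a\big[\lambda^2\cdot\Delta f^2-\lambda_0\Delta f^0-H_{z^2}(\bar z,\bar u)\cdot\Delta z^2\big]dx\ge-R-C(\tau+\varepsilon^{1/p})\omega_2 .$$

Hence (23) becomes

$$\lambda_0\Delta J-\langle(1-1_{S_l})\,\mu\cdot\Delta z^1(a,\cdot)\rangle_1-\langle\nu\cdot\Delta z^2(\cdot,b)\rangle_2\le\int_{S_l}(R+C\varepsilon^{1/p}\omega_2)\,dy+o(\tau).$$

We use (24) on the rows outside $S_l$, where $\rho_1$ is unchanged, and its mirror image on all columns. On the rows in $S_l$ we have $\rho_1(u)=0$ and $D_1(u)\le C(\tau+\varepsilon^{1/p})$. On those rows, therefore,

$$\Delta\phi_\eta(D_1)+\Delta\chi(\rho_1)\le C(\tau+\varepsilon^{1/p})-\bar\rho_1^{\,2}.$$

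By (25) and $\langle\bar\rho_2\rangle_2\le\varepsilon$,

$$\langle\Delta\chi(\rho_2)\rangle_2+\varepsilon d(u,\bar u)\le C\varepsilon\langle1_{S_l}\rangle_1+C\tau^2 .$$

Inequality (19) now gives

$$0\le\int_{S_l}\big[R+\omega_2(C\varepsilon^{1/p}-\bar\rho_1^{\,2})\big]dy+o(\tau).$$

Let $l\to\infty$, divide by $\tau$, and let $\tau\to0$. Since $S$ is arbitrary, (22) follows.

*Step 4. Passage to the limit.* Take a summable sequence $\varepsilon_k$. Denote the corresponding objects by $u_k,z_k,c_k,m_k,\lambda_k,R_k$. After passing to a subsequence, $m_k\to m$ weakly\*.

By summability, $1_{\{u_k\ne u_*\}}\to0$ a.e. and $d_i(u_k,u_*)\to0$ a.e. By (17), $z_k^1\to z_*^1$ uniformly on almost every row, and $z^2_k\to z^2_*$ uniformly on almost every column. Thus the coefficients of (8) along $(z_k,u_k)$ converge a.e. to those along $(z_*,u_*)$.

The difference $\lambda_k-\lambda[m_k]$ solves the linear system (8) along $(z_*,u_*)$ with a different free term. That term is obtained by applying $X^*$ and $Y^*$ to functions that tend to zero a.e. and are bounded by $C\omega$. By Lemma 1(b), $\lambda_k-\lambda[m_k]\to0$ in $L^1(P)$.

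Replace $(z_k,u_k,\lambda_k)$ by $(z_*,u_*,\lambda[m_k])$ on the left side of (21) and in the integrand of $R_k$. The error is at most

$$C|\lambda_k-\lambda[m_k]|+C\omega\big(|z_k-z_*|+1_{\{u_k\ne u_*\}}\big).$$

This bound does not depend on $v$ and tends to zero in $L^1(P)$. Integrating (21), we obtain $h_r(m_k)\to0$. By Lemma 2(c), $\lambda[m_k]\to\lambda[m]$ weakly in $L^1(P)$, and so $h_r(m)=0$. Integrating (22) over arbitrary sets of rows gives (15) for the pairs in $\mathcal R$. Columns are treated in the same way.

We have

$$|c_k(y)-z^1_*(a,y)|\le2|z^1_k(a,y)-z^1_*(a,y)|\to0\quad\text{for a.e. }y .$$

Hence every cluster point of the bounded sequence $-\mu_k(y)$ lies in $N(z^1_*(a,y);K_1(y))$, and its distance to this convex set tends to zero. By Mazur's lemma, convex combinations of the tails of $(\mu_k)$ converge a.e. to $\mu$. This proves (13). Thus $m\in\mathcal M(r,\mathcal R,\mathcal C)$.

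*Step 5. The limit is not zero.* Suppose that $m=0$. Proposition 2(a) then gives $\|m_k\|_p\to0$. By (12) and Lemma 2(b), $|R_k|\le C\|m_k\|_p\,\omega_2$. Therefore (22) and its mirror image imply

$$\|\rho_1(u_k)\|_\infty+\|\rho_2(u_k)\|_\infty\to0. \tag{26}$$

We show that $\|\mu_k\|_\infty\to0$. If the first edge is free, then $\mu_k=0$. Otherwise, for a.e. $y$ choose $(w,v)\in\mathcal R$ with $d_1(u_k,v)(y)=\rho_1(u_k)(y)$. Let $v_j,\xi_j$ be the test controls and responses of this pair. In the rest of this step, $o(1)$ is uniform with respect to a.e. $y$.

By (17) and (26), on this row

$$X\big(1_{\{u_k\ne v\}}+|z^1_k-w|+|z^2_k-z^2_*|\big)=o(1),\qquad |c_k(y)-w(a,y)|\le2|z_k^1(a,y)-w(a,y)|=o(1).$$

Let $\xi_{k,j}$ be the response to $v_j$ along $(z_k,u_k)$. Subtract the equations (6) for $\xi_{k,j}$ and $\xi_j$. Using (12), (16) and Lemma 1(a), we get for every $s>0$

$$|\xi_{k,j}(a,y)-\xi_j(a,y)|\le Cs+C_s'\,X\big(1_{\{u_k\ne v\}}+|z^1_k-w|+|z^2_k-z^2_*|\big)(a,y).$$

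So this difference is $o(1)$.

Next, integrate (21) with the control $v_j$ over the row. By (10), (11) and (26),

$$\mu_k(y)\cdot\xi_{k,j}(a,y)\le C\big(\|m_k\|_p+\varepsilon_k+\|\rho_1(u_k)\|_\infty+\|\rho_2(u_k)\|_\infty\big)=o(1).$$

For all large $k$, independently of $y$, the vector $\mu_k(y)$ is $\theta$-normal for $w$ at $y$. Since $|\mu_k|\le1$, condition (7) gives $\theta|\mu_k(y)|\le o(1)$.

Thus $\|\mu_k\|_\infty\to0$, and symmetrically $\|\nu_k\|_\infty\to0$. Hence $\|m_k\|\to0$. Together with (26), this contradicts (20).

*Step 6. One multiplier for all families.* The closed unit ball of multipliers is weak\* compact and metrizable. Let $\mathcal S(r,\mathcal R,\mathcal C)$ be the weak\* closure of

$$\{m\in\mathcal M(r,\mathcal R,\mathcal C):\|m\|=1\}.$$

It is nonempty by Steps 1–5. It lies in $\mathcal M(r,\mathcal R,\mathcal C)$ by Lemma 2(c) and Mazur's lemma.

It does not contain $0$. Indeed, suppose that elements $m_k$ of the cone with $\|m_k\|=1$ tend weakly\* to $0$. Then $\|m_k\|_p\to0$ by Proposition 2(a), which contradicts Proposition 2(b).

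These compact sets decrease as $r$, $\mathcal R$ and $\mathcal C$ increase, so they have a common element $m\ne0$. It satisfies (ii), and also (iv) in the global case. Assertion (i) is Lemma 2(a).

For (iii), let $v_0$ belong to a countable dense subset of $M$, let $r$ be a large integer, and let $S\subset P$ be measurable. Use the value $v_0$ at those points of $S$ where it satisfies the three inequalities defining $\mathcal U_r$, and use $u_*$ elsewhere. Since $h_r(m)=0$ and $S,r$ are arbitrary, $H(z_*,v_0)\le H(z_*,u_*)$ a.e. Continuity in the control gives (iii).

*Step 7. A free edge.* Let the second edge be free, so that $\nu=0$, and suppose that $\lambda_0=0$. Put $B_i(y)=\int_0^a|\lambda^i|\,dx$. By (14), $\omega_2|\mu|\le CB_2$.

The first equation of (8) and Lemma 1(a) give $B_1\le C(\omega_2|\mu|+B_2)\le CB_2$. The second equation gives $B_2\le CY^*(B_1+B_2)\le CY^*B_2$. By Lemma 1(a), $B_2=0$. Then $\mu=0$, and so $m=0$, a contradiction. The case of a free first edge is symmetric. ∎

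**Corollary 1.** *Assume (A), and let both edges be free. Then every strong local minimizer satisfies (iii) with $\lambda_0=1$ and $\mu=\nu=0$. A global minimizer also satisfies (iv), for all row and column pairs.*

**Proof.** Assumption (K) holds, all pairs are regular, and (13) forces $\mu=\nu=0$. ∎

**Remark 1.** The hypotheses of [7, Theorem 1] imply (A), and its trajectories are bounded by [7, Proposition 1]. In that setting $f^0_z$ is bounded along the optimal process. By Lemma 1(b), $\lambda$ is then bounded, and it is the adjoint state used in [7]. We read the boundary conditions of the adjoint system there at $x=a$ and $y=b$, as in the proof and the example of that paper. Thus Corollary 1 contains [7, Theorem 1].

**Remark 2.** When both edges are constrained, the theorem does not assert that $\lambda_0>0$. As in any multiplier rule, dependent constraints produce abnormal multipliers. For instance, if $f^1=f^2$ and both targets are singletons, then $\lambda_0=0$, $\mu=-\nu=\text{const}$ satisfies (i)–(iv) for every admissible process.

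## 4. Theoretical examples

In all the examples the state components are scalar and the initial data are zero.

**Example 1 (the exponents in (i) are attained).** Let $M=\mathbb Z^2$, and

$$f^1=u_1+\frac{u_2}{\omega},\qquad f^2=-u_1,\qquad f^0=\frac{|u|^2}{2},\qquad K_1(y)=\Big\{\frac a{\omega_2(y)}\Big\},\qquad K_2(x)=\{0\}.$$

Every admissible process satisfies

$$\int_Pu_2=\int_P\omega(f^1+f^2)=\langle z^1(a,\cdot)\rangle_1+\langle z^2(\cdot,b)\rangle_2=ab .$$

By Jensen's inequality, the admissible control $u_*\equiv(0,1)$ is the unique optimal one. The test controls $(\pm1,1)$ have terminal responses $\pm\int_0^a\omega_1$ on the rows and $\mp\int_0^b\omega_2$ on the columns. So Theorem 1 applies.

Here $\lambda=(\omega\mu,\omega\nu)$ and $H=\omega(\mu-\nu)u_1+\mu u_2-\lambda_0|u|^2/2$. Condition (iii) is equivalent to

$$\omega|\mu-\nu|\le\frac{\lambda_0}2,\qquad \frac{\lambda_0}2\le\mu\le\frac{3\lambda_0}2 .$$

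Hence every nonzero multiplier satisfying (iii) has $\lambda_0>0$ and $\lambda^1\ge\lambda_0\omega/2$. Neither exponent in (i) can be improved.

**Example 2 (uniformity in (7) is needed).** Let $(y_j)$ be dense in $[0,b]$, and define $\vartheta$ by

$$\frac1{\vartheta(y)}=1+\sum_{j\ge1}2^{-j}\log\frac b{|y-y_j|}.$$

Then $1/\vartheta\in L^q(0,b)$ for every $q<\infty$, while $\vartheta$ has essential infimum zero on every interval. Let $M=[-1,1]^2$, $K_1=\{0\}$, $K_2=\mathbb R$, and

$$f^1=\vartheta(y)u_1-\frac{z^2}{\omega_1(x)},\qquad f^2=u_2,\qquad f^0=z^2+|u|^2,$$

where $z^2$ is the second state component. Assumptions (A) and (K) hold.

The function $Z(y)=\int_0^az^2\,dx$ is continuous, and (4) says that $Z=\vartheta\int_0^a\omega_1u_1\,dx$. Thus $|Z|\le C\vartheta$ a.e., which forces $Z\equiv0$. So $J=\int_P|u|^2$ on admissible processes, and $u_*=0$ is the unique optimal control. With the test controls $(\pm1,0)$, inequality (7) holds with a constant multiple of $\vartheta(y)$ in place of $\theta$.

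Nevertheless the maximum principle fails. Since $0$ is interior to $M$, condition (iii) forces $\lambda^1=\lambda^2=0$. The adjoint equation $D^\beta_{b-,y}\lambda^2=-\lambda^1/\omega_1-\lambda_0$ then gives $\lambda_0=0$, and (8) gives $\mu=\nu=0$. Therefore no $L^q$ bound with $q<\infty$ on the reciprocal of the controllability constant can replace uniformity, even for a linear system with a convex cost.

**Example 3 (three variables).** On the unit cube, with $\vartheta$ as above for $b=1$, consider

$$z^1_x=u_1+\vartheta(t)u_2-z^3,\qquad z^2_y=-u_1,\qquad z^3_t=u_3,\qquad u\in[-1,1]^3 .$$

The constraints are $z^1(1,y,t)=z^2(x,1,t)=0$, and the cost is $\int(z^3+|u|^2)$, where $z^3$ is the third state component.

The test controls $(\pm1,0,0)$ have terminal responses $\pm1$ on every $x$-line and $\mp1$ on every $y$-line. The face $t=1$ is free. So the analogue of uniform regularity holds in all three directions.

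Integrating the two constraints and adding them gives $\iint z^3\,dx\,dy=\vartheta(t)\iint u_2\,dx\,dy$. As in Example 2, the left side vanishes and $u_*=0$ is optimal. The maximum condition forces $\lambda^1=\lambda^2$, $\vartheta\lambda^1=0$ and $\lambda^3=0$. The adjoint equation $\lambda^3_t=\lambda^1+\lambda_0$ then gives $\lambda_0=0$. The direct analogue of Theorem 1 in three variables is therefore false.

**Example 4 (condition (iv) is not implied by (iii)).** Let both edges be free. Take $M=\{0,1\}$, $f^1=f^2=u$ and $f^0=u-c\,(z^1)^2$, with $\lambda_0=1$. For $u_*=0$ we have $\lambda=0$ and $H(z_*,u)=-u$, so (iii) holds with a strict maximum.

The row pair $v\equiv1$, $w=\kappa_{\alpha+1}(x)$ violates (15) as soon as $c\int_0^a\kappa_{\alpha+1}^2\,dx>a$. For such $c$, Corollary 1 shows that $u_*$ is not globally optimal, which the pointwise condition of [7] does not detect.

## 5. Conclusions

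Under (A) and (K), uniform regularity of the rows and of the columns, checked separately, yields a nontrivial maximum principle for the Roesser problem with closed targets along both terminal edges. Neither convexity nor boundedness of the control set is needed. The examples show that the growth bound for the adjoint state is optimal, that uniformity cannot be replaced by an $L^q$ condition with $q<\infty$, and that the restriction to two independent variables is essential. Constraints on the state in the interior of $P$ are not covered here.

## Appendix

Let $L^\infty_\omega$ be the space of functions with finite norm $\|g/\omega\|_\infty$.

**Lemma 1.** *(a) For $g\ge0$ we have $X^2g\le CXg$. If $g,h\ge0$ are integrable on a row and $g\le h+CXg$, then $g\le h+C'Xh$. In particular, $g\le CX(g+h)$ implies $g\le C'Xh$. The same statements hold for $Y$, $X^*$ and $Y^*$.*

*(b) The operator $X+Y$ has spectral radius zero on $L^\infty(P)$. The operator $X^*+Y^*$ has spectral radius zero on $L^1(P)$, on $L^\infty(P)$ and on $L^\infty_\omega$. Moreover, $X^*\omega+Y^*\omega\le C\omega$.*

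**Proof.** The operator $X^k$ is convolution with $\kappa_{k\alpha}$. On $(0,a]$,

$$\kappa_{k\alpha}\le c_k\kappa_\alpha,\qquad c_k=\frac{\Gamma(\alpha)\,a^{(k-1)\alpha}}{\Gamma(k\alpha)},\qquad c_k^{1/k}\to0 .$$

Hence $X^kg\le c_kXg$ for $g\ge0$, and the same holds for $X^*$. Iterating $g\le h+CXg$ proves (a).

We have $X^*\omega_1=\kappa_{2\alpha}(a-\cdot)\le c_2\omega_1$. Thus $X,Y,X^*,Y^*$ are bounded on the spaces indicated for them, and the preceding estimate shows that each has spectral radius zero. The spectral radius is subadditive on commuting operators, which proves (b). ∎

**Lemma 2.** *Suppose that $|f_z|\le L$ and $|f^0_z|\le L\omega$ along $(\bar z,\bar u)$. Then (8) has a unique solution $\lambda\in L^1(P)$, which is linear in $m$. With constants depending only on $L,\alpha,\beta,p,P$ and the dimensions:*

*(a) $|\lambda|\le C\|m\|\,\omega$;*

*(b) $\int_0^a|\lambda^2|\,dx\le C\|m\|_p\,\omega_2$ and $\int_0^b|\lambda^1|\,dy\le C\|m\|_p\,\omega_1$;*

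*(c) if $m_k\to0$ weakly\* and $g$ is bounded and measurable, then $\int_0^a\lambda_k^2\cdot g\,dx\to0$ in $L^1(0,b)$, and the mirror statement holds for $\lambda^1_k$. In particular, $\lambda_k\to0$ weakly in $L^1(P)$.*

**Proof.** Write (8) as $\lambda=\mathcal A\lambda+s$, where $|\mathcal A\lambda|\le C(X^*+Y^*)|\lambda|$ and $|s|\le C\|m\|\omega$. By Lemma 1(b), $(I-\mathcal A)^{-1}$ is bounded on $L^1(P)$ and on $L^\infty_\omega$. This gives existence, uniqueness and (a).

In the same way, the matrix equations

$$\Pi^1=\omega I+X^*\big((f^1_{z^1})^T\Pi^1\big),\qquad \Pi^2=\omega I+Y^*\big((f^2_{z^2})^T\Pi^2\big)$$

have solutions with $|\Pi^i|\le C\omega$. Put $e=(\lambda^1-\Pi^1\mu,\ \lambda^2-\Pi^2\nu)$. Since $\mu$ does not depend on $x$ and $\nu$ does not depend on $y$, we have $e=\mathcal Ae+\tilde s$, where

$$\tilde s^1=X^*\big((f^2_{z^1})^T\Pi^2\nu-\lambda_0f^0_{z^1}\big),\qquad \tilde s^2=Y^*\big((f^1_{z^2})^T\Pi^1\mu-\lambda_0f^0_{z^2}\big).$$

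By Hölder's inequality and $\alpha>1/p$,

$$X^*(\omega_1|\nu|)(x)\le C\|\nu\|_p\,(a-x)^{2\alpha-1-1/p}\le C\|\nu\|_p\,\omega_1(x).$$

Hence $|\tilde s|\le C\|m\|_p\,\omega$, and so $|e|\le C\|m\|_p\,\omega$. Also $\int_0^a|\Pi^2\nu|\,dx\le C\|\nu\|_p\,\omega_2$. These two bounds and their mirror images prove (b).

Now let $m_k\to0$ weakly\*. At almost every point, $\tilde s^1_k$ is the sum of a multiple of $\lambda_{0,k}$ and the integral of $\nu_k$ against a fixed integrable function. The same is true of $\tilde s^2_k$, with $\mu_k$ in place of $\nu_k$. Thus $\tilde s_k\to0$ a.e., and $|\tilde s_k|\le C\omega$. It follows that $\tilde s_k\to0$, and hence $e_k\to0$, in $L^1(P)$.

Finally, $\int_0^ag\cdot\Pi^2\nu_k\,dx$ tends to zero for a.e. $y$ and is bounded by $C\omega_2$. Dominated convergence proves (c). ∎

## References

[1] A.V. Arguchintsev: *Optimal Control of Hyperbolic Systems*. Fizmatlit, Moscow, 2007 (in Russian).

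[2] M. Bergounioux and L. Bourdin: Pontryagin maximum principle for general Caputo fractional optimal control problems with Bolza cost and terminal constraints. *ESAIM Control Optim. Calc. Var.*, 26 (2020), article 35.

[3] M. Brokate: Necessary optimality conditions for the control of semilinear hyperbolic boundary value problems. *SIAM J. Control Optim.*, 25 (1987), 1353–1369.

[4] F. Clarke: Necessary conditions in dynamic optimization. *Mem. Amer. Math. Soc.*, 173 (2005), no. 816.

[5] I. Ekeland: On the variational principle. *J. Math. Anal. Appl.*, 47 (1974), 324–353.

[6] D. Idczak: Necessary optimality conditions for a nonlinear continuous $n$-D Roesser model. *Math. Comput. Simulation*, 41 (1996), 87–98.

[7] R. Kamocki: Necessary optimality conditions for a Lagrange problem governed by a continuous Roesser model with Caputo derivatives. *Arch. Control Sci.*, 34(3) (2024), 513–535.

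[8] J. Korman, R.J. McCann and C. Seis: Dual potentials for capacity constrained optimal transport. arXiv:1307.7774.

[9] X. Li and J. Yong: *Optimal Control Theory for Infinite Dimensional Systems*. Birkhäuser, Boston, 1995.

[10] P. Lin and J. Yong: Controlled singular Volterra integral equations and Pontryagin maximum principle. arXiv:1712.05911.

[11] X. Liu, Q. Lü and X. Zhang: Finite codimensional controllability, and optimal control problems with endpoint state constraints. arXiv:1810.01334.

[12] N.P. Osmolovskii and V.M. Veliov: Optimal control of age-structured systems with mixed state-control constraints. ORCOS Research Report 2016-12, TU Wien, 2016.

[13] R.T. Rockafellar and R.J.-B. Wets: *Variational Analysis*. Springer, Berlin, 1998.

[14] R.P. Roesser: A discrete state-space model for linear image processing. *IEEE Trans. Automat. Control*, 20 (1975), 1–10.

[15] V.A. Srochko: *The Variational Maximum Principle and Linearization Methods in Optimal Control Problems*. Irkutsk University Press, 1989 (in Russian).

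[16] Sh.Sh. Yusubov and E.N. Mahmudov: Pontryagin's maximum principle for the Roesser model with a fractional Caputo derivative. *Arch. Control Sci.*, 34(2) (2024), 271–300.
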